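\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF WEAK CONVERGENCE\\[2pt]
FOR THE LOCAL-LINEAR GMM ESTIMATOR\\[2pt]
UNDER HETEROSKEDASTICITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
In this paper, we give a short proof of the functional central limit theorem of
Guha Niyogi, Zhong and Zhou for their local-linear generalized method of moments
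(GMM) estimator. Two algebraic facts carry the proof: the bias separates exactly
from the noise for every weight matrix, and the weight built from the estimated
eigen-components has a closed form. No perturbation theory for eigen-functions is
needed. The original statement is false as printed, because its centering is not
accurate to order $n^{-1/2}$. We therefore prove the theorem with the exact
centering, making explicit an invertibility condition that the original leaves
tacit. We then give a necessary and sufficient condition for the printed centering
to be valid.
\end{quotation}

\section{Introduction}

Curves recorded in imaging studies are often related to a vector of covariates
$X\in\mathbb{R}^p$ through the varying-coefficient model
\begin{equation}\label{model}
Y(s)=X^{\tp}\beta_0(s)+U(s),\qquad s\in[0,1].
\end{equation}
\citet{GZZ}, hereafter GZZ, let the variance of $U$ depend on $X$ and estimate
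$\beta_0$ by a local-linear version of GMM \citep{Hansen}, with a regularized weight
of the type used by \citet{CF}. Their main result, Theorem~2, asserts that
\begin{equation}\label{printed}
\sqrt n\,\{\wh\beta(s)-\beta_0(s)-\tfrac12h^2\nu_2\ddot\beta_0(s)\},\qquad s\in[0,1],
\end{equation}
converges weakly to a centered Gaussian process with a sandwich covariance. Here $h$
is the bandwidth and $\nu_l=\int u^lK(u)\,du$ for the kernel $K$.

Several such results exist for least squares. For example, \citet{Degras} obtained a
Gaussian limit for the local-linear estimator of a mean curve centered at its
expectation. \citet{BHH} treated general linear smoothers by applying them to the
averaged error process. \citet{ZLK} dealt with varying coefficients by empirical
process methods. The proof of GZZ, the only one we know for the GMM estimator,
follows the last paper. It uses five lemmas, which involve a H\'ajek projection and
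the almost sure uniform rates of \citet{LH}. A further lemma on estimated
eigen-components is stated without proof, by reference to \citet{HH} and others.

In this article, we replace that analysis by exact identities. All subjects share one
grid, so smoothing commutes with averaging, and this removes $\beta_0$ from the
problem. The conditions of GZZ reduce the weight to the inverse of a matrix of fixed
size. Its population version is a Kronecker product whose first factor cancels from
the estimator. Besides the assumed Donsker property, we need only the law of large
numbers, Chebyshev's inequality and the root-$r$ uniform rate of an empirical
distribution function. The individual devices are known. Smoothing of pointwise least
squares estimates appears in \citet{FZ}, the matrix form of principal component
analysis in \citet[Chapter~8]{RS}, the cancellation of a Kronecker factor in
\citet{Zellner}, and integration by parts for kernel sums in \citet{Nadaraya}.

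The assertion about \eqref{printed} cannot be proved verbatim. It fails at the
endpoints for a quadratic $\beta_0$, and it fails in the interior for some bandwidths
that GZZ allow. (The corresponding theorem of \citet{ZLK} has a location-dependent
bias and a factor $1+o_P(1)$, both absent from \eqref{printed}.) Our statement
therefore differs from theirs in two respects. We center at the local-linear smooth
of $\beta_0$, and recover \eqref{printed} exactly when it is true. We also state a
rank condition, without which the estimator need not exist. In return, two of their
conditions are dropped, and their block-diagonal form of the weight becomes one of
three alternative hypotheses.

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator.
Section~\ref{sec:asym} contains the results and Section~\ref{sec:disc} a short
discussion. All proofs are in Appendix~\ref{sec:tech}.

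\section{Functional model and moment conditions}\label{sec:model}

\subsection{Model}
Independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of \eqref{model} are observed on a
common grid $s_1,\dots,s_r$. As in Section~2.1 of GZZ, $\E\{U(s)\mid X\}=0$ and
\[
\operatorname{cov}\{U(s),U(t)\mid X\}=\sigma^2(X)\Gamma(s,t),\qquad
\Gamma(s,t)=\sum_k\theta_k\psi_k(s)\psi_k(t),
\]
where the $\psi_k$ are orthonormal, the $\theta_k$ are positive, and the sum may be
infinite. The instrument $M=\mathfrak M(X)\in\mathbb{R}^q$ is a given function of $X$.
Put
\[
\Omega=\E(MX^{\tp}),\quad V=\E\{\sigma^2(X)MM^{\tp}\},\quad
\wh\Omega=\frac1n\sum_iM_iX_i^{\tp},\quad Z_n=\frac1{\sqrt n}\sum_iM_iU_i .
\]
The process $Z_n$ has covariance $\Gamma(s,t)V$, which GZZ denote by
$\Sigma^*_{\mathfrak M}(s,t)$.

\subsection{Local-linear moment function}
We usually suppress the location $s$, and write $(x;y)$ for two stacked vectors. Let
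$u_j=(s_j-s)/h$, $z_j=(1,u_j)^{\tp}$, $k_j=K(u_j)/(rh)$ and $\mu_l=\sum_jk_ju_j^l$. For a
vector-valued function $v$, define
\[
S=\sum_jk_jz_jz_j^{\tp}=\begin{pmatrix}\mu_0&\mu_1\\ \mu_1&\mu_2\end{pmatrix},\qquad
\sK v=\sum_jk_jz_j\otimes v(s_j),\qquad \sL v=(S^{-1}\otimes I)\sK v .
\]
Thus $\sL v$ consists of the level and $h$ times the slope of the local-linear fit to
$v$ \citep{FG}. We write $\beta_h$ for the first block of $\sL\beta_0$. It depends on
the grid but not on the subjects. The moment function of GZZ is
\begin{equation}\label{g}
g_i(\gamma)=\sum_jk_j(z_j\otimes M_i)\{Y_i(s_j)-(z_j\otimes X_i)^{\tp}\gamma\}
=\sK(M_iY_i)-(S\otimes M_iX_i^{\tp})\gamma ,
\end{equation}
with average $\bar g(\gamma)$. Given the grid, its mean is zero at $\gamma=\sL\beta_0$,
where it equals $\sK(M_iU_i)$. Let $C(s,t)$ be the covariance of this mean-zero
process given the grid. Its eigen-values on $L^2([0,1],\mathbb{R}^{2q})$ are
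$\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigen-functions $\phi_k$.

\section{Multi-step estimator}\label{sec:est}

\begin{enumerate}[label=Step-\Roman*.,leftmargin=*]
\item Compute the local-linear least squares estimate $\breve\gamma(s)$. It is the root
of $\bar g$ when $M_i$ is replaced by $X_i$.
\item Compute the eigen-components $(\wh\lambda_k,\wh\phi_k)$ of
$\wh C(s,t)=n^{-1}\sum_ig_i\{\breve\gamma(s)\}g_i\{\breve\gamma(t)\}^{\tp}$.
\item For a tuning parameter $\alpha>0$, let $\wh\gamma(s)$ minimize
$\bar g(\gamma)^{\tp}\wh W(s)\bar g(\gamma)$, where
\begin{equation}\label{What}
\wh W(s)=\sum_k\frac{\wh\lambda_k}{\wh\lambda_k^2+\alpha}\,\wh\phi_k(s)\wh\phi_k(s)^{\tp}.
\end{equation}
The estimator $\wh\beta(s)$ is the first block of $\wh\gamma(s)$.
\end{enumerate}
GZZ leave the covariance estimator in Step-II open; we take the empirical one, and use
a single bandwidth throughout. Their lining-up of the $2q$ coordinates is an isometry
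onto $L^2[0,2q]$, so it does not alter the eigen-components.

\section{Asymptotic results}\label{sec:asym}

We keep the numbering of GZZ and list only the parts of their conditions that we use.
Their (C6) and (C7), on the lined-up process and the smoothness of $C$, are not needed.
\begin{itemize}[leftmargin=3em]
\item[(C1)] $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.
\item[(C2)] The design density $f\in C^1[0,1]$ is positive, with distribution function
$\Pi$. The grid is either fixed, with $\Pi(s_j)=j/r$, or a random sample from $f$
independent of the subjects.
\item[(C3)] $\Omega$ exists and has rank $p$.
\item[(C4)] $\beta_0$ is of class $C^3$ and $\Gamma$ is of class $C^2$.
\item[(C5)] $X$ is a subvector of $M$, and $\{MU(s):s\in[0,1]\}$ is a Donsker class.
\item[(C8)] For some $\kappa_0\ge1$, we have
$\sum_{k>\kappa_0}\lambda_k=o(\alpha\sum_{k\le\kappa_0}\lambda_k^{-1})$ and
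$\alpha=o(\lambda_{\kappa_0}^2)$.
\item[(C9)] $h\to0$, $rh^2\to\infty$ and $nh^4\to\infty$.
\end{itemize}

\begin{remark}
The second half of (C8) comes from Remark~1 of GZZ, and their proof uses it to replace
$\lambda_k/(\lambda_k^2+\alpha)$ by $\lambda_k^{-1}$. The integer $\kappa_0$ is fixed,
since it enters their limit. For a random grid, (C8) is meant in probability.
Their (C9) requires $h^{-4}(\log n/n)^{1-2/a}\to0$ with $a>2$, and
$h\ge(|\log h|/r)^{1-2/a}$ with $a\in(2,4)$. The first requirement gives
$nh^4\to\infty$. The second gives $rh^2\to\infty$, because its exponent is below $1/2$.
\end{remark}

For a weight function $W$ with $q\times q$ blocks $W_{ll'}$, put
\[
P_W=(\Omega^{\tp}W_{11}\Omega)^{-1}\Omega^{\tp}W_{11},\qquad
\sA_W(s,t)=\Gamma(s,t)\,P_W(s)VP_W(t)^{\tp}.
\]
The covariance in Theorem~2 of GZZ is $\sA_{W_0}(s,s)$, where
\[
W_0(s)=\sum_{k\le\kappa_0}\lambda_k^{-1}\phi_k(s)\phi_k(s)^{\tp}
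\]
is their $C_{\kappa_0}^{-1}(s,s)$. Their statement takes this matrix to be block
diagonal.

Below, $\sI\subset[0,1]$ is a nonempty compact set, and weak convergence refers to the
supremum norm on $\sI$. The argument of GZZ treats the weight as having a nondegenerate
block-diagonal limit. The first theorem settles that situation, however the weight is
estimated. With $M=X$ and the identity weight, it covers the Step-I estimator.

\begin{theorem}\label{thm:general}
Assume (C1)--(C5), (C9) and $\sI\subset(0,1)$. In Step-III, use any symmetric weight that
converges in probability, uniformly on $\sI$, to a continuous nonrandom
$W=\diag(W_{11},W_{22})$ for which both $\Omega^{\tp}W_{ll}\Omega$ are positive definite.
Then $\sqrt n(\wh\beta-\beta_h)=P_WZ_n+o_P(1)$ uniformly on $\sI$. This process converges
weakly to a centered Gaussian process with covariance $\sA_W$.
\end{theorem}

The weight \eqref{What} needs its own argument, because $W_0$ degenerates as $h\to0$
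(Remark~\ref{rem:rank}). The appropriate invertibility condition is the following.
\begin{itemize}[leftmargin=3em]
\item[(R)] $V$ is nonsingular, and for each $s\in\sI$ the vectors
$(\psi_k(s),\dot\psi_k(s))$, $k\ge1$, span $\mathbb{R}^2$.
\end{itemize}
We can now state the main result. Case (a) is the case stated by GZZ, and case (c)
allows $\sI=[0,1]$.

\begin{theorem}\label{thm:main}
Assume (C1)--(C5), (C8), (C9), (R) and any one of the following:
\begin{enumerate}[label=(\alph*)]
\item $W_0(s)$ is block diagonal for $s\in\sI$;
\item the grid is fixed and $\sI\subset(0,1)$;
\item $\alpha=o(h)$ and $\E\{\|M\|^4(\int U^2)^2+\|M\|^2\|X\|^2\}<\infty$.
\end{enumerate}
Then the estimator of Section~\ref{sec:est} is uniquely defined on $\sI$ with probability
tending to one, and, uniformly on $\sI$,
\[
\sqrt n(\wh\beta-\beta_h)=PZ_n+o_P(1),\qquad
P=(\Omega^{\tp}V^{-1}\Omega)^{-1}\Omega^{\tp}V^{-1}.
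\]
This process converges weakly to a centered Gaussian process with covariance
\[
\sA_{W_0}(s,t)=\Gamma(s,t)\,(\Omega^{\tp}V^{-1}\Omega)^{-1}.
\]
\end{theorem}

The last theorem compares the two centerings. Let
$b_n=\beta_h-\beta_0-\frac12h^2\nu_2\ddot\beta_0$.

\begin{theorem}\label{thm:bias}
In the setting of either theorem above, the process \eqref{printed} has the same weak
limit on $\sI$ if and only if $\sqrt n\sup_{\sI}\|b_n\|\to0$ in probability. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For a fixed grid and $\sI\subset(0,1)$, this holds for every $\beta_0\in C^3$ if and
only if $nh^6=O(1)$.
\item For a random grid and $\sI\subset(0,1)$, it holds if $nh^6=O(1)$ and $nh^2=o(r)$.
\item It fails if $\sI$ contains $0$ or $1$ and a coordinate of $\beta_0(s)$ equals $s^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:false}
Restoring the omitted conditions does not rescue \eqref{printed}. Take $X=M=1$, $r=n$,
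$s_j=j/n$, $h=n^{-1/20}$, $\alpha=1/n$ and a smooth $K$. Let $U$ be Gaussian with two smooth
eigen-functions that vanish near $0$ and $1$. Choose $\psi_1$ even and $\psi_2$ odd about
$1/2$, with $\psi_1(1/2)\dot\psi_2(1/2)\ne0$. All nine conditions of GZZ hold, with $a=3$
and $\kappa_0=2$, and $W_0(1/2)$ is diagonal by symmetry. Theorem~\ref{thm:main} applies at
$s=1/2$. For $\beta_0(s)=(s-1/2)^4$, however, \eqref{ell} below gives
$\sqrt n\,b_n(1/2)\sim\nu_4n^{3/10}$, so \eqref{printed} diverges there.
\end{remark}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the multi-step estimator is, to first order, a
local-linear smooth of pointwise GMM estimates with weight $V^{-1}$. Its covariance
also settles the choice of instruments. When $\sigma(X)>0$, the Cauchy--Schwarz inequality
gives $\Omega^{\tp}V^{-1}\Omega\le\E\{XX^{\tp}/\sigma^2(X)\}$, with equality if $M$ contains
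$X/\sigma^2(X)$. As in conditions (C3) and (C5) of GZZ, the instrument is a fixed function
here. We make no claim about the effect of estimating $\sigma^2$ or of choosing $h$ from
the data.

\appendix
\section{Technical details}\label{sec:tech}

All bounds are uniform in $s$ over the set under discussion. For a random grid, limits
are in probability, and statements about the grid hold with probability tending to one.
Let $\Pi_r$ be the empirical distribution function of the grid, and put
$\delta=h^{-1}\sup|\Pi_r-\Pi|$. By (C9),
\begin{equation}\label{delta}
\delta\le(rh)^{-1}=o(h)\ \text{ (fixed grid)},\qquad
\delta=O_P\{(rh^2)^{-1/2}\}=o_P(1)\ \text{ (random grid)}.
\end{equation}

\subsection{Three lemmas}

\begin{lemma}\label{lem:smooth}
Assume (C1), (C2) and (C9). On $[h,1-h]$,
\begin{equation}\label{mu}
\mu_l=f\nu_l+h\dot f\nu_{l+1}+o(h)+O(\delta).
\end{equation}
On $[0,1]$, the matrices $S$ and $S^{-1}$ are bounded for large $n$. There is a constant
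$c$ such that, for every function $v$ and vector $x$,
\begin{equation}\label{approx}
\|\sL v(s)-(v(s);hx)\|\le c\sup_{|t-s|\le h}\|v(t)-v(s)-(t-s)x\|.
\end{equation}
\end{lemma}

\begin{proof}
The sum $\mu_l$ is the integral against $\Pi_r$ of a function with total variation
$O(1/h)$. Integration by parts gives $\mu_l=\int K(u)u^lf(s+hu)\,du+O(\delta)$, where $f=0$
outside $[0,1]$. This proves \eqref{mu} and bounds $S$. For $h\le1/2$, we have
$f(s+hu)\ge\min_{[0,1]}f$ for all $u\in[0,1]$ or for all $u\in[-1,0]$. The integral of
$K(u)(1,u)^{\tp}(1,u)$ over either interval is positive definite, so $S^{-1}$ is bounded.
Hence $\|\sL v(s)\|\le c\sup_{|t-s|\le h}\|v(t)\|$. Since $\sL$ maps the affine function
$t\mapsto v(s)+(t-s)x$ to $(v(s);hx)$, \eqref{approx} follows.
\end{proof}

By (C5), $Z_n$ converges weakly to a tight Gaussian process, and it is asymptotically
equicontinuous for the semimetric $(\E\|MU(s)-MU(t)\|^2)^{1/2}$
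\citep[Section~2.1.2]{VW}. This semimetric tends to zero uniformly with $|s-t|$, because
$\Gamma$ is continuous. Therefore \eqref{approx}, with $x=0$, gives
\begin{equation}\label{noise}
Z_n=O_P(1),\qquad \sL Z_n=(Z_n;0)+o_P(1)\qquad\text{on }[0,1].
\end{equation}

\begin{lemma}\label{lem:exact}
Let $\widetilde\beta(t)=(\sum_iX_iX_i^{\tp})^{-1}\sum_iX_iY_i(t)$. For every
$d\in\mathbb{R}^{2p}$,
\begin{equation}\label{exact}
\sqrt n\,\bar g(\sL\beta_0+d/\sqrt n)=\sK Z_n-(S\otimes\wh\Omega)d,\qquad
g_i(\breve\gamma)=\sK\{M_i(Y_i-X_i^{\tp}\widetilde\beta)\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(S\otimes M_iX_i^{\tp})\sL v=\sK(M_iX_i^{\tp}v)$, so \eqref{g} gives
$g_i(\sL v)=\sK\{M_i(Y_i-X_i^{\tp}v)\}$. The choice $v=\beta_0$ yields the first identity.
With $v=\widetilde\beta$ and $X_i$ in place of $M_i$, these terms sum to zero. Thus
$\breve\gamma=\sL\widetilde\beta$, which yields the second.
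\end{proof}

For $m$ not exceeding the rank of $\Gamma$, put $\psi=(\psi_1,\dots,\psi_m)^{\tp}$, which is
of class $C^2$ by (C4). Let $\Psi=(\sK\psi_1,\dots,\sK\psi_m)$, a $2\times m$ matrix
function, and let $\Phi=\Psi\otimes I_q$.

\begin{lemma}\label{lem:weight}
Assume (C1)--(C5), (C8), (C9), and let $V$ be nonsingular. Then $\Gamma$ has finite rank
$m=\kappa_0/q$ and, with probability tending to one,
\[
W_0=(\Psi N\Psi^{\tp})\otimes V^{-1},\qquad \wh W=\Phi\wh N\Phi^{\tp}.
\]
Here $N$ and $\wh N$ do not depend on $s$, $N$ has a positive definite limit, and
$\epsilon_n=\|\wh N-N\otimes V^{-1}\|=o_P(1)$. In case (c), $\epsilon_n=o_P(h)$.
\end{lemma}

\begin{proof}
\emph{Closed form.} Fix any finite $m$ not exceeding the rank of $\Gamma$. By
Lemma~\ref{lem:smooth}, $\sK\psi_k=S\sL\psi_k$ is bounded, and it equals
$(f\psi_k;0)+o(1)$ on $[h,1-h]$. So $G=\int_0^1\Psi^{\tp}\Psi$ tends to the positive
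definite matrix $\int_0^1f^2\psi\psi^{\tp}$. With $H=G\otimes I_q$, the columns of
$\Phi H^{-1/2}$ are orthonormal in $L^2$. Hence, for positive definite $R$, the kernel
$\Phi(s)R\Phi(t)^{\tp}$ has the nonzero eigen-components $(\lambda,\Phi H^{-1/2}x)$, where
$(\lambda,x)$ runs over those of $B=H^{1/2}RH^{1/2}$. For any $\alpha\ge0$, the weight
formed from them as in \eqref{What} is
\begin{equation}\label{closed}
\Phi H^{-1/2}(B+\alpha B^{-1})^{-1}H^{-1/2}\Phi^{\tp}
=\Phi\,(HRH+\alpha R^{-1})^{-1}\Phi^{\tp}.
\end{equation}

\emph{Population weight.} The model gives
$C(s,t)=\sum_k\theta_k\{\sK\psi_k(s)\sK\psi_k(t)^{\tp}\}\otimes V$. The first $m$ terms form
the kernel above with $R=\Theta\otimes V$, where $\Theta=\diag(\theta_1,\dots,\theta_m)$.
The remaining terms are positive semidefinite, so $\lambda_{mq}$ stays away from zero. On
the other hand, $\lambda_1=O(1)$ because $C$ is bounded, and (C8) gives
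\[
\alpha\to0,\qquad
\lambda_{\kappa_0+1}=o(\alpha/\lambda_{\kappa_0})=o(\lambda_{\kappa_0})\to0 .
\]
Thus $mq\le\kappa_0$, and the rank of $\Gamma$ is finite. From now on $m$ is that rank.
Then $C$ has rank $mq$, and $\lambda_{\kappa_0}>0$ forces $\kappa_0=mq$. Formula
\eqref{closed} with $\alpha=0$ gives $W_0$, with $N=(G\Theta G)^{-1}$.

\emph{Estimated weight.} We may now write $U_i=\psi^{\tp}\xi_i$, where
$\eta_i=\xi_i\otimes M_i$ has mean zero and covariance $R=\Theta\otimes V$. The residual
$Y_i-X_i^{\tp}\widetilde\beta$ equals $\psi^{\tp}(\xi_i-TX_i)$, where
\[
T=\Big(\sum_i\xi_iX_i^{\tp}\Big)\Big(\sum_iX_iX_i^{\tp}\Big)^{-1}=O_P(n^{-1/2})
\]
by (C3) and (C5). Put $\wh\eta_i=(\xi_i-TX_i)\otimes M_i$ and
$\wh R=n^{-1}\sum_i\wh\eta_i\wh\eta_i^{\tp}$. By \eqref{exact},
$g_i(\breve\gamma)=\Phi\wh\eta_i$, so $\wh C(s,t)=\Phi(s)\wh R\Phi(t)^{\tp}$. The variables
$w_i=\|X_i\|\|M_i\|$ are integrable by (C3), so $\max_iw_i=o_P(n)$ and
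\[
\frac1n\sum_i\|\wh\eta_i-\eta_i\|^2\le\frac{\|T\|^2}{n}\sum_iw_i^2=o_P(1).
\]
The law of large numbers and the Cauchy--Schwarz inequality give $\wh R-R=o_P(1)$. In
case (c), the last display is $O_P(1/n)$ and $\E\|\eta_i\|^4<\infty$, so
$\wh R-R=O_P(n^{-1/2})=o_P(h)$. Finally, \eqref{closed} gives
$\wh N=(H\wh RH+\alpha\wh R^{-1})^{-1}$, whence $\epsilon_n=O_P(\|\wh R-R\|+\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
By \eqref{exact}, $\sqrt n(\wh\gamma-\sL\beta_0)$ is the weighted least squares coefficient
of $\sK Z_n$ on $S\otimes\wh\Omega$. By \eqref{mu}, \eqref{noise} and the law of large
numbers,
\[
\sK Z_n=(fZ_n;0)+o_P(1),\qquad
S\otimes\wh\Omega=D+o_P(1),\qquad D=f\diag(\Omega,\nu_2\Omega).
\]
Since $D^{\tp}WD$ is uniformly positive definite on $\sI$, the coefficient equals
$(D^{\tp}WD)^{-1}D^{\tp}W(fZ_n;0)+o_P(1)$. Its first block is $P_WZ_n+o_P(1)$, and (C5)
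gives the limit. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\|x\|_{\wh N}^2=x^{\tp}\wh Nx$. By Lemmas~\ref{lem:exact} and~\ref{lem:weight},
$d=\sqrt n(\wh\gamma-\sL\beta_0)$ minimizes
\[
\big\|\Phi^{\tp}\{\sK Z_n-(S\otimes\wh\Omega)d\}\big\|_{\wh N}.
\]
Let $\wh P$ be $P$ with $\wh\Omega$ in place of $\Omega$, and let $\Delta=\diag(1,1/h)$.
Change the variable from $d$ to $e$ by
\begin{equation}\label{sub}
d=(I_2\otimes\wh P)\sL Z_n+(S^{-2}\Delta\otimes I_p)e .
\end{equation}
The criterion becomes $\|\rho-Fe\|_{\wh N}$, where
\[
\rho=\{\Psi^{\tp}\otimes(I_q-\wh\Omega\wh P)\}\sK Z_n=O_P(1),\qquad
F=J^{\tp}\otimes\wh\Omega,\qquad J=\Delta S^{-1}\Psi .
\]
By \eqref{approx}, the $k$th column of $J$ is
$\Delta\sL\psi_k=(\psi_k;\dot\psi_k)+O(h)$. So (R) and (C3) make $F^{\tp}\wh NF$ uniformly
positive definite on $\sI$ with probability tending to one, and the minimizer is unique.
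Since $\wh\Omega^{\tp}V^{-1}(I_q-\wh\Omega\wh P)=0$, we have
$F^{\tp}(N\otimes V^{-1})\rho=0$. The minimizer is therefore
\[
e=(F^{\tp}\wh NF)^{-1}F^{\tp}(\wh N-N\otimes V^{-1})\rho=O_P(\epsilon_n).
\]
The off-diagonal entry of $S^{-2}$ is $-\mu_1(\mu_0+\mu_2)/(\det S)^2$. By \eqref{noise},
the first block of \eqref{sub} now reads
\[
\sqrt n(\wh\beta-\beta_h)=PZ_n+o_P(1)+O_P\Big(\epsilon_n\sup_{\sI}|\mu_1|/h\Big).
\]

It remains to see that the last term is $o_P(1)$. In case (c), this holds because
$\epsilon_n=o_P(h)$. In case (b), $\mu_1=O(h)$ by \eqref{delta} and \eqref{mu}. In case
(a), note that $\Psi=(\mu_0;\mu_1)\psi^{\tp}+O(h)$ by \eqref{approx}. The off-diagonal entry
of $\Psi N\Psi^{\tp}$ is thus $\mu_0\mu_1\psi^{\tp}N\psi+O(h)$, and it vanishes by
hypothesis. As $\mu_0\psi^{\tp}N\psi$ stays away from zero on $\sI$ by (R), we again have
$\mu_1=O(h)$.

By (C5), $PZ_n$ has a Gaussian limit with covariance
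$\Gamma(s,t)PVP^{\tp}=\Gamma(s,t)(\Omega^{\tp}V^{-1}\Omega)^{-1}$. The upper left block of
$W_0$ is a positive multiple of $V^{-1}$, so $P_{W_0}=P$ and this covariance is
$\sA_{W_0}$. \qed

\begin{remark}\label{rem:rank}
These formulas explain (R). By \eqref{approx},
$\Psi=S\{(\psi,h\dot\psi)^{\tp}+O(h^2)\}$. Hence the smallest eigen-value of $W_0(s)$ has
exact order $h^2$ where the spanning condition holds, and is $O(h^4)$ elsewhere. So (R)
asks for less than the bounded inverse on which the proof of GZZ relies. Some such
condition is necessary, because Step-III has no unique solution where $\Psi$ has rank
below two. This happens everywhere if $m=1$. If $m=2$, it happens near each sign change of
$\psi_1\dot\psi_2-\psi_2\dot\psi_1$, since $\det\Psi$ changes sign too.

Nonsingularity of $V$ is only a normalization when $\sigma(X)>0$. A null vector of $V$ is
then almost surely orthogonal to $M$. Rotating $M$ and deleting its zero coordinates
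changes neither $\wh\beta$ nor $\sA_{W_0}$. It leaves $X$ a linear function of $M$, which is
all that the proofs use.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:bias}}
The process \eqref{printed} equals $\sqrt n(\wh\beta-\beta_h)+\sqrt n\,b_n$, so the condition
is sufficient. Conversely, suppose that the two processes have the same limit. Their
difference $\sqrt n\,b_n$ is then asymptotically tight. It is independent of $Z_n$, and
Gaussian characteristic functions have no zeros, so $\sqrt n\,b_n(s)\to0$ in probability
for each $s$. Tightness makes this convergence uniform.

The first coordinate of $\sL$, applied to $t\mapsto(t-s)^l$, is $h^l\ell_l$ with
$\ell_l=(\mu_2\mu_l-\mu_1\mu_{l+1})/\det S$. The odd moments of $K$ vanish, so on
$\sI\subset(0,1)$ the expansion \eqref{mu} gives
\begin{equation}\label{ell}
\ell_2=\nu_2+o(h)+O(\delta),\qquad \ell_3=o(1),\qquad \ell_4=\nu_4+o(1).
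\end{equation}
Taylor's formula and \eqref{approx} then give $b_n=o(h^3)+O(h^2\delta)$. With
\eqref{delta}, this proves (ii) and the sufficiency in (i).

For the rest we may take $p=1$. Fix $s\in\sI\subset(0,1)$ and a smooth, compactly supported
$\chi$ with $\chi(u)=u^4$ on $[-1,1]$. The functions $h^3\chi\{(\cdot-s)/h\}$ are bounded in
$C^3$, and for them $b_n(s)=h^3\ell_4$. The linear functional
$\beta_0\mapsto\sqrt n\,b_n(s)$ on $C^3$ thus has norm at least a constant times
$\sqrt n\,h^3$. If $nh^6$ is unbounded, the uniform boundedness principle supplies a
$\beta_0\in C^3$ for which $\sqrt n\,b_n(s)$ is unbounded. This completes (i).

At an endpoint all the $u_j$ have one sign, so $\mu_2^2\le\mu_1\mu_3$ by the
Cauchy--Schwarz inequality, and $\ell_2\le0$. For $\beta_0(s)=s^2$, (C9) then gives
$\sqrt n\,b_n=\sqrt n\,h^2(\ell_2-\nu_2)\to-\infty$ there, which proves (iii). \qed

\end{document}
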